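# Iterated Bellman Inequalities Need a Period Quadratic in the Horizon, with Application to Perimeter Patrol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park et al. (2011) proved that, under state aggregation, iterated Bellman inequalities never improve the linear programming bound on the value function of a Markov decision process (MDP). We ask how long the cycle of inequalities must be before it helps when another basis is used. Let $L$ be the period of the cycle and $H=1/(1-\lambda)$ the horizon. Suppose that the dynamics satisfy a mild non-resonance condition and that the linear program overestimates the optimal average reward. For almost every basis and large $H$, we show that all but $O(L/H)$ of the $L$ functions in any feasible cycle dominate the uniterated solution. Hence the bound does not move at all until $L$ reaches a multiple of $H$, which we identify. Removing a fixed fraction of its error requires $L$ of order $H^2$. Conversely, for every basis and every MDP, the bounds approach their limit at rate $\exp(-L/(H^2\log\kappa))$, where $\kappa$ depends only on the basis, and this exponent is attained. We also show that aggregation is the only basis for which the theorem of Park et al. holds at all periods and for all rewards.

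## 1. Introduction

In the linear programming (LP) approach to approximate dynamic programming, one minimizes a weighted sum of the entries of $V$ over a subspace $W$, subject to $V\ge TV$, where $T$ is the Bellman operator (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). Every feasible $V$ bounds the optimal value function $V^*$ from above.

Wang et al. (2015) proposed the weaker constraint $V\ge T^LV$. They showed that the weighted error is then at most
$$\frac{2}{1-\lambda^L}\,\min_{V\in W}\|V-V^*\|_\infty. \tag{1}$$
Beuchat et al. (2020) extended (1) to weighted norms and to $Q$-functions. These estimates suggest that a period of order $H$ removes the factor $H$ from the error.

However, the direct LP form of $V\ge T^LV$ uses intermediate vectors as large as the state space. To keep the LP small, one restricts them to $W$ as well, and (1) then need not hold. Park et al. (2011, Theorem 2) found the extreme case. If $W$ consists of the functions that are constant on the cells of a partition, every function in a feasible cycle dominates the solution for $L=1$.

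This raises two questions about other bases. How large must $L$ be before the bound moves? How large must it be before the bound moves appreciably? We know of no earlier answer to either. Our contributions are as follows.

- For almost every basis, the theorem of Park et al. fails for at most $O(L/H)$ of the $L$ functions, and the improvement is $O(L/H)$, against an error of order $H$ (Theorem 1).
- The first improvement occurs at a sharp threshold $L\sim\theta H$, with an explicit $\theta$ (Theorem 2).
- A period of order $H^2\log(1/\epsilon)$ always comes within $\epsilon H$ of the best bound available from any period. The constant in the exponent cannot be improved (Theorem 3 and Proposition 1).
- A basis that satisfies the conclusion of Park et al. at one period $L$, for all rewards, is within $7\lambda^L$ of an aggregation, provided $\lambda^L\le1/8$ (Theorem 4).
- On a patrol loop, the least period that halves the error is $\Theta(H^2)$ for almost every basis in an open set (Theorem 5).

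Section 2 fixes notation and hypotheses. Section 3 contains the general results, Section 4 treats the patrol loop, and Section 5 concludes. Two genericity lemmas are proved in the Appendix.

## 2. Stochastic Dynamic Programming

Consider an MDP with a set $\mathcal S$ of $n$ states, a finite set $\mathcal Z$ of state–action pairs, rewards $R\in\mathbb R^{\mathcal Z}$ and discount factor $\lambda\in(0,1)$. The objective is to maximize discounted reward. Let $E$ and $P$ be the $\mathcal Z\times\mathcal S$ matrices whose rows at $(x,u)$ are, respectively, the unit vector $e_x$ and the distribution of the next state. A subscript $B\subset\mathcal Z$ selects rows. Distributions are row vectors. Asymptotic notation refers to $\lambda\to1$ with all other data fixed.

### 2.1. Lifted Restricted Linear Programs

A *basis* is an $n\times M$ matrix $\Phi=[\mathbf 1,\Psi]$ of rank $M\ge2$, with range $W$. "Almost every basis" refers to Lebesgue measure on $\Psi$.

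A *cycle of period $L$* is an $L$-periodic sequence $(V_j)_{j\in\mathbb Z}$ in $W$ such that
$$EV_j\ge R+\lambda PV_{j+1}\qquad\forall j. \tag{2}$$
Each $V_j$ dominates $V^*$. For a probability vector $c$ on $\mathcal S$, put
$$J_L(c)=\min\{cV_0:(V_j)\text{ is a cycle of period }L\},\qquad J_\infty(c)=\inf_LJ_L(c).$$
Thus $J_1$ is the ordinary restricted LP, and $cV^*\le J_L(c)\le J_1(c)$.

**Remark 1.** The average of a cycle over one period is feasible for $L=1$. The objective $\sum_jcV_j$ therefore yields no improvement for any basis, and so we use $cV_0$, as Wang et al. do. The theorem of Park et al. concerns each $V_j$ separately and covers this objective too.

Write $\eta=\lambda^L$ and attach the multiplier $\lambda^j\nu_j/(1-\eta)$ to (2), for $0\le j<L$. LP duality gives
$$J_L(c)=\max\sum_{t\ge0}\lambda^t\,\nu_{t\bmod L}R, \tag{3}$$
where the maximum is over probability vectors $\nu_0,\dots,\nu_{L-1}$ on $\mathcal Z$ with
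$$\nu_0E\Phi=\big((1-\eta)c+\eta\,\nu_{L-1}P\big)\Phi,\qquad \nu_tE\Phi=\nu_{t-1}P\Phi\quad(0<t<L). \tag{4}$$

We also use the average-reward restricted LP (de Farias and Van Roy 2002), in its dual form:
$$\rho_\Phi=\max\{\pi R:\ \pi\ge0,\ \pi\mathbf 1=1,\ \pi(E-P)\Phi=0\}. \tag{5}$$
Let $\rho^*\le\rho_\Phi$ be the value of (5) with $\Phi$ replaced by the identity. It is the largest optimal average reward over all initial states. By duality, some $h\ge0$ satisfies $\rho^*\mathbf 1+(E-P)h\ge R$. Then $H\rho^*\mathbf 1+h$ satisfies the Bellman inequalities, and so
$$V^*\le H\rho^*\mathbf 1+h. \tag{6}$$

Our lower bounds assume $\rho_\Phi>\rho^*$. If instead $\rho_\Phi=\rho^*$ and the MDP is communicating, the same construction with $h\in W$ shows that the error of $J_1$ is already $O(1)$.

### 2.2. Regular Bases

Call the dynamics *non-resonant* if, whenever the rows of $E_B-P_B$ are linearly independent, so are the rows of $E_B-\omega P_B$ for every complex $\omega$ with $|\omega|=1$.

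**Lemma 1.** *The dynamics are non-resonant if they are deterministic, or if each state has one action. They are also non-resonant for almost every choice of transition probabilities with any prescribed supports.*

Call a basis *regular* if the following hold for every $B\subset\mathcal Z$ with $|B|\le M$.

- **(R1)** If $E_B-P_B$ has rank less than $M$, then $\mu(E_B-P_B)\Psi=0$ implies $\mu(E_B-P_B)=0$.
- **(R2)** If $E_B-P_B$ has rank $M$, then $Q_B(\omega):=[\mathbf 1,(E_B-\omega P_B)\Psi]$ is invertible for all $|\omega|=1$.

**Lemma 2.** *If the dynamics are non-resonant, almost every basis is regular.*

## 3. Bounds on the Period

### 3.1. Lower Bound for the Period

**Theorem 1.** *Let $\Phi$ be regular and let $\rho_\Phi>\rho^*$. There are constants $K$ and $\lambda_0<1$ with the following property. For each $\lambda\in(\lambda_0,1)$, some $\bar V=H\rho_\Phi\mathbf 1+O(1)$ solves the ordinary restricted LP for every $c$, and every cycle of every period $L$ satisfies:*

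*(a) $V_j\ge\bar V$ for all but at most $KL/H$ of the indices $j\in\{0,\dots,L-1\}$;*

*(b) $V_j\ge\bar V-(KL/H)\mathbf 1$ for every $j$.*

Together with (6), this has the following immediate consequence.

**Corollary 1.** *Under these hypotheses, $J_L=J_1$ for all $L<H/K$. Moreover, uniformly in $c$ and $L$,*
$$\frac{J_1(c)-J_L(c)}{J_1(c)-cV^*}=O\!\left(\frac{L}{H^2}\right).$$

The idea of the proof is to write $V_j-\bar V$ in terms of the slacks in the $M$ constraints that determine $\bar V$. One part is a non-negative constant function, given by the discounted sum of all future slacks. The remainder depends mainly on slacks at times near $j$. So $V_j$ can dip below $\bar V$ only near times at which the discounted sum drops quickly in relative terms. Periodicity limits the total drop to a factor $\lambda^L$ per period.

We first identify the $M$ constraints. Put $A_B(\omega)=(E_B-\omega P_B)\Phi$.

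**Lemma 3.** *Under the hypotheses of Theorem 1, for every $\lambda$ close to 1 there is a set $B$ of $M$ pairs such that:*

*(i) $A_B(\lambda)$ is invertible, and $\bar V=\Phi A_B(\lambda)^{-1}R_B$ is feasible for $L=1$;*

*(ii) $B$ is the support of a maximizer $\pi$ of (5), and $E_B-P_B$ has rank $M$.*

*Proof of Lemma 3.* Let $\pi'$ maximize (5) and set $c=\pi'E$. If $V$ is feasible for $L=1$, then
$$cV\ge\pi'R+\lambda\pi'PV=\rho_\Phi+\lambda cV.$$
Hence $J_1(c)\ge H\rho_\Phi$.

The LP defining $J_1(c)$ is feasible and bounded, and $(E-\lambda P)\Phi$ has rank $M$. So it has an optimal basic set $B$. This set satisfies (i), and $\mu=c\Phi A_B(\lambda)^{-1}$ satisfies $\mu\ge0$, $\mu\mathbf 1=H$ and $\mu R_B=J_1(c)$.

There are finitely many sets $B$, so it suffices to prove (ii) for a set that occurs along a sequence $\lambda\to1$. A limit point $\pi$ of $\mu/H$ is feasible for (5), is supported in $B$, and has $\pi R\ge\rho_\Phi$. Thus it is a maximizer. Since $\rho_\Phi>\rho^*$, we have $\pi(E-P)\ne0$. By (R1), the rows of $E-P$ in the support of $\pi$ have rank $M$, and so that support is $B$. ∎

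*Proof of Theorem 1.* Take $B$, $\pi$ and $\bar V$ from Lemma 3, and regard $\pi$ as a positive vector on $B$. It is determined by $B$, since $\pi Q_B(1)=(1,0,\dots,0)$. There are finitely many sets $B$, so constants may be allowed to depend on $B$.

**Step 1: a Laurent expansion.** We separate the pole at $\omega=1$, as Blackwell (1962) did for exact value functions. We have
$$A_B(\omega)=Q_B(\omega)\operatorname{diag}(1-\omega,1,\dots,1),$$
and the first row of $Q_B(1)^{-1}$ is $\pi$. By (R2), the function
$$G(\omega)=\Phi A_B(\omega)^{-1}-\frac{\mathbf 1\pi}{1-\omega}=\sum_{k\in\mathbb Z}G_k\omega^k$$
is therefore analytic near the unit circle. Choose $r<1$ and $C$ so that $Q_B$ is invertible on $r\le|\omega|\le1/r$ and the real matrices $G_k$ satisfy $\|G_k\|_\infty\le Cr^{|k|}$. For $r<|\omega|<1$,
$$\Phi A_B(\omega)^{-1}=\sum_{k\in\mathbb Z}\Gamma_k\omega^k,\qquad
\Gamma_k=\begin{cases}G_k+\mathbf 1\pi,&k\ge0,\\ G_k,&k<0.\end{cases} \tag{7}$$

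Assume $\lambda>\max(\sqrt r,1/2)$. Then $\bar V=H\rho_\Phi\mathbf 1+G(\lambda)R_B$. Its slack
$$s=(E-\lambda P)\bar V-R=\rho_\Phi\mathbf 1+(E-\lambda P)G(\lambda)R_B-R \tag{8}$$
is non-negative, vanishes on $B$, and is bounded uniformly in $\lambda$.

**Step 2: recovering a cycle from its slacks.** Put $D_j=V_j-\bar V$. Then (2) becomes
$$ED_j-\lambda PD_{j+1}\ge-s. \tag{9}$$
In particular, $\sigma_j:=E_BD_j-\lambda P_BD_{j+1}\ge0$.

If $\zeta^L=1$, the map $D\mapsto\sigma$ sends the Fourier mode $\zeta^j\Phi v$ to $\zeta^jA_B(\lambda\zeta)v$. It is therefore a bijection from the $L$-periodic sequences in $W$ to those in $\mathbb R^B$. By (7), its inverse is
$$D_j=\sum_{k\in\mathbb Z}\lambda^k\,\Gamma_k\,\sigma_{j+k}. \tag{10}$$

If $\sigma\equiv0$, then $D\equiv0$ and (a) and (b) hold. Otherwise set
$$a_j=\sum_{i\ge j}\lambda^i\,\pi\sigma_i.$$
This sequence is positive and non-increasing, and $a_{j+L}=\lambda^La_j$. Since $\|\sigma_i\|_\infty\le\pi\sigma_i/\min_b\pi_b$, equation (10) gives, at every state $x$,
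$$\lambda^jD_j(x)\ \ge\ a_j-C_1\sum_{k\in\mathbb Z}r^{|k|}\,(a_{j+k}-a_{j+k+1}), \tag{11}$$
where $C_1=C/\min_b\pi_b$.

**Step 3: indices at which $D_j\ge0$.** Let $\delta_i=\log(a_i/a_{i+1})\ge0$. This sequence is $L$-periodic, and its sum over a period is $L\log(1/\lambda)\le2L/H$. Fix $\varepsilon>0$, independently of $\lambda$ and $L$, so small that
$$C_1\sum_{k\in\mathbb Z}r^{|k|}\,\varepsilon(2|k|+1)\,e^{\varepsilon(2|k|+1)}\le1.$$
Call $j$ *calm* if $\sum_{|i-j|\le k}\delta_i\le\varepsilon(2k+1)$ for every $k\ge0$. For calm $j$ and any $k\in\mathbb Z$,
$$a_{j+k}-a_{j+k+1}\le a_{j+k}\,\delta_{j+k}\le a_j\,e^{\varepsilon(2|k|+1)}\,\varepsilon(2|k|+1).$$
By (11), $D_j\ge0$ whenever $j$ is calm.

**Step 4: counting the other indices.** We use the covering argument for the maximal inequality of Hardy and Littlewood (1930). Suppose that $q$ indices per period are not calm. Each lies in an integer interval $I$ with $\sum_{i\in I}\delta_i>\varepsilon|I|$. Choose these intervals periodically, so that their lengths are bounded.

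Take a minimal subfamily covering the non-calm indices in $[0,NL)$. It covers no integer more than twice. Hence
$$Nq\le\frac2\varepsilon\Big(N\,\frac{2L}{H}+C_2\Big),$$
with $C_2$ independent of $N$. Letting $N\to\infty$ gives $q\le4L/(\varepsilon H)$.

Set $K=(4/\varepsilon)\max(1,\sup_\lambda\|s\|_\infty)$, and increase $\lambda_0$ so that $H>K$. This proves (a), and it shows that $q<L$. For $L=1$ it shows that every feasible vector dominates $\bar V$, so $\bar V$ is optimal for every $c$.

**Step 5: the size of a dip.** Let $d_j=\max(0,-\min_xD_j(x))$. By (9), $d_j\le\|s\|_\infty+d_{j+1}$. From any index, a calm index is reached in at most $q$ forward steps, and $d$ vanishes there. Thus $d_j\le q\|s\|_\infty$, which proves (b). ∎

**Remark 2.** For some problems no period removes a fixed fraction of the error. Suppose a randomized stationary policy has all its $k$-step transition probabilities at least $p>0$. Since $\pi E_BD_j=\lambda^{-j}a_j\ge0$, each $D_j$ is non-negative at some state. Iterating (9) along the policy gives $d_j\le k\|s\|_\infty+(1-p)d_{j+k}$. The improvement is then at most $k\|s\|_\infty/p$, whatever the period.

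### 3.2. The First Period That Helps

Assume in addition that (5) has a unique maximizer $\pi$, as it does for almost every $R$. Then $B$ and the matrices $\Gamma_k$ in (7) do not depend on $\lambda$. Define
$$\tau(c)=\sup_{k\in\mathbb Z,\ b\in B}\frac{-(c\Gamma_k)_b}{\pi_b},\qquad\theta(c)=\log\Big(1+\frac1{\tau(c)}\Big).$$
The $\Gamma_k$ are bounded and tend to zero as $k\to-\infty$. Hence $0\le\tau(c)<\infty$ and $0<\theta(c)\le\infty$.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and uniqueness in (5). Fix $c$ and $\theta\in(0,\infty)$. For all $\lambda$ sufficiently close to 1:*

*(a) if $\theta<\theta(c)$, then $J_L(c)=J_1(c)$ for every $L\le\theta H$;*

*(b) if $\theta>\theta(c)$, then $J_L(c)<J_1(c)$ for every $L\ge\theta H$.*

*Proof of Theorem 2.* We first show that $s>0$ outside $B$. Let $s^\circ$ be the limit of (8) as $\lambda\to1$. Every $\pi'$ feasible for (5) satisfies $\pi's^\circ=\rho_\Phi-\pi'R$. Fix $b\notin B$. Since $\pi>0$ on $B$ and $Q_B(1)$ is invertible, some feasible $\pi'$ is supported on $B\cup\{b\}$ and has $\pi'_b>0$. Uniqueness of the maximizer forces $s^\circ_b>0$. So $s_b>0$ for $\lambda$ near 1.

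It follows that every periodic $\sigma\ge0$, scaled to be small enough, gives a cycle through (10). Every cycle has $\sigma\ge0$, and
$$cD_0=\sum_{j=0}^{L-1}m_j\sigma_j,\qquad m_j=\frac{\lambda^j}{1-\eta}\,\pi+\sum_{k\equiv j\ (\mathrm{mod}\ L)}\lambda^k\,cG_k.$$
Therefore $J_L(c)=J_1(c)$ if and only if $m_j\ge0$ for all $j$.

Suppose the theorem fails along a sequence with $\lambda\to1$. Passing to a subsequence, let $L/H\to t\in[0,\infty]$. Corollary 1 excludes $t=0$, so $L\to\infty$. Put $\tau=\lim\eta/(1-\eta)=1/(e^t-1)$. For each fixed $k\in\mathbb Z$,
$$m_{k\bmod L}\longrightarrow\tau\pi+c\Gamma_k. \tag{12}$$

In case (b), $\tau<\tau(c)$. Some limit in (12) then has a negative entry, so eventually $J_L(c)<J_1(c)$. This is a contradiction.

In case (a), $\tau>\tau(c)\ge0$, and all the limits in (12) are strictly positive. Choose $k_0$ such that
$$C\sum_{|k|>k_0}r^{|k|/2}<\tfrac12\,\tau\min_b\pi_b.$$
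Since $\lambda^j\ge\eta$ and $\lambda>\sqrt r$, eventually $m_j>0$ for all $j$ at cyclic distance more than $k_0$ from $0$. The remaining $2k_0+1$ indices are covered by (12). So eventually $J_L(c)=J_1(c)$, again a contradiction. ∎

**Remark 3.** The threshold is finite for some point mass $c$ unless $W$ is a soft aggregation in which every cell has an unshared state. Indeed, suppose that all $\Gamma_k\ge0$. For $k<0$ we have $\Gamma_k\mathbf 1=0$, so $\Gamma_k=0$. Multiplying (7) by $E_B-\omega P_B$ then gives $E_B\Gamma_0=I$. Thus $\Gamma_0$ is a stochastic matrix that spans $W$ and contains an identity submatrix.

### 3.3. Upper Bound for the Period

We now drop all genericity assumptions. Let $\kappa>1$ be a number with the following property:

> Whenever $p,p',q$ are distributions on $\mathcal S$ with $q\Phi=p\Phi$, some distribution $q'$ satisfies $q'\Phi=p'\Phi$ and $\|q'-q\|_1\le\kappa\|p'-p\|_1$.

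Such a $\kappa$ exists and depends only on $\Phi$. By Hoffman (1952), the distance from a point to the solution set of a consistent linear system is at most a constant times its violation, and the constant depends only on the matrix. We apply this to the point $q$ and the system $q'\ge0$, $q'\Phi=p'\Phi$, which $p'$ solves.

**Theorem 3.** *For every MDP on $\mathcal S$, every $c$, every $L$ and every $\lambda\in[\kappa^{-1/2},1)$,*
$$J_L(c)-J_\infty(c)\le4\kappa\,\|R\|_\infty\,H\exp\Big(-\frac{L}{H^2\log\kappa}\Big). \tag{13}$$

*Proof of Theorem 3.* A *moment path* from $c$ is a sequence $(\nu'_t)_{t\ge0}$ of distributions on $\mathcal Z$ with $\nu'_0E\Phi=c\Phi$ and $\nu'_{t+1}E\Phi=\nu'_tP\Phi$. Its value is $\sum_t\lambda^t\nu'_tR$. Trajectories of moments play a similar role in O'Donoghue et al. (2013).

Multiplying (2) by $\lambda^j\nu'_j$ and summing over $j\ge0$ shows that the value of any moment path is at most $J_\infty(c)$. It therefore suffices to find a moment path whose value is at least $J_L(c)$ minus the right side of (13).

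Let $(\nu_t)$ be optimal in (3), extended periodically. Apply the property of $\kappa$ with
$$p=(1-\eta)c+\eta\,\nu_{L-1}P,\qquad p'=c,\qquad q=\nu_0E.$$
Let $\nu'_0$ have state marginal $q'$ and the same conditional action probabilities as $\nu_0$, chosen arbitrarily where $q$ vanishes. Then $\|\nu'_0-\nu_0\|_1\le2\eta\kappa$.

For $0<t<L$, repeat this with $p=\nu_{t-1}P$, $p'=\nu'_{t-1}P$ and $q=\nu_tE$. From time $L$ on, continue the path with any policy. Since $\eta\kappa^L\ge1$, we obtain
$$\|\nu'_t-\nu_t\|_1\le2\min(1,\eta\kappa^{t+1})\qquad\forall t\ge0.$$

Write $\eta=\kappa^{-\ell}$ and $N=\lfloor\ell\rfloor$. Using $(\lambda\kappa)^{-1}\le\lambda$,
$$\sum_{t\ge0}\lambda^t\min(1,\eta\kappa^{t+1})\le\lambda^{N-1}\sum_{i\ge0}(\lambda\kappa)^{-i}+\lambda^NH\le2H\lambda^{\ell-2}\le2\kappa H\lambda^\ell.$$
Finally, $\lambda^\ell=\exp(-L\log^2(1/\lambda)/\log\kappa)$ and $\log(1/\lambda)\ge1/H$. ∎

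Letting $L\to\infty$, the proof also shows that
$$J_\infty(c)=\sup\{\text{values of moment paths from }c\}. \tag{14}$$

The proof also explains the square. Closing the cycle perturbs the initial distribution by about $e^{-L/H}$. The perturbation can grow geometrically, so it can become visible after about $L/H$ steps. It is harmless only if this takes longer than the horizon.

**Proposition 1.** *There is a three-state MDP with a basis admitting $\kappa=2$, and a weight $c$, such that $J_\infty(c)=cV^*=0$ and*
$$J_L(c)/H\longrightarrow e^{-\gamma/\log2}\qquad\text{as }\lambda\to1\text{ and }L/H^2\to\gamma\in(0,\infty).$$

*Proof of Proposition 1.* Take $\mathcal S=\{0,\frac12,1\}$ and $\Psi(x)=x$, with transitions $0\to0$, $\frac12\to1$ and $1\to1$. The reward is $1$ at state $1$ and zero elsewhere. Let $c=e_0$.

We first check that $\kappa=2$ is admissible. With $g=(1,-2,1)$, we have $q=p+\alpha g$ for some $\alpha$. Take $q'=p'+\alpha'g$, where $\alpha'$ is the value nearest to $\alpha$ that makes $q'\ge0$. Put $\Delta=p'-p$.

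If $\alpha'=\alpha$, then $q'-q=\Delta$. Otherwise some coordinate $i$ has $q'_i=0$ and $0<(\alpha'-\alpha)g_i\le-\Delta_i$. So $q'-q$ lies on the segment from $\Delta$ to $\Delta-\Delta_ig/g_i$. The latter vector has zero sum and vanishes at $i$. Taking an end state $l\ne i$, its norm is $2|\Delta_l-\Delta_i/g_i|\le2\|\Delta\|_1$, as required.

Now let $z_t=\nu_t\Psi$ and $N=\lceil\log_2(1/\eta)\rceil$. For $\lambda\ge\frac12$ we have $N\le L$. Constraints (4) give $z_0\le\eta$ and $z_t\le2z_{t-1}$ for $0<t<L$. Also $\nu_tR\le z_t$. Hence
$$J_L(c)\le\sum_{t\ge0}\lambda^t\min(1,2^t\eta)\le2+H\lambda^N.$$
The first inequality also gives $J_\infty(c)=0$.

Conversely, put $z_t=\min(1,2^t\eta)$, and let $\nu_t$ have mean $z_t$ and be supported on two adjacent states. This choice satisfies (4) and earns reward $1$ for $N\le t<L$. So $J_L(c)\ge H(\lambda^N-\eta)$. In the stated limit, $\eta\to0$ and $\lambda^N\to e^{-\gamma/\log2}$. ∎

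**Remark 4.** In this example, $V(x)=\beta x$ with $\beta$ large satisfies $V\ge T^LV$ as soon as $\lambda^L<\frac12$. With unrestricted intermediate vectors, the bound is thus exact from $L\approx H\log2$ on. The extra factor $H$ is the price of keeping them in $W$.

### 3.4. Bases for Which No Period Helps

Fix any dynamics and any $\lambda$. Say that a basis is *inert at period $L$* if, for every reward, some vector feasible for $L=1$ is dominated by every member of every cycle of period $L$. Park et al. proved that aggregation is inert at all periods. The converse holds in a form that does not depend on the dimension or the dynamics.

**Theorem 4.** *Suppose the basis is inert at a period $L$ with $\lambda^L\le1/8$. Then there are a partition of $\mathcal S$ into $M$ cells and a matrix $\Phi'$ with range $W$, such that each row of $\Phi'$ is within $7\lambda^L$ in $\ell_1$ norm of the corresponding row of the partition's indicator matrix. In particular, a basis is inert at all periods only if it spans an aggregation.*

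*Proof of Theorem 4.*

**Step 1: a reward for each pair.** Choose $c>0$ such that $c\Phi$ is not in the span of fewer than $M$ rows of $(E-\lambda P)\Phi$. Fix a pair $z\in\mathcal Z$. The polytope $\{\mu\ge0:\mu(E-\lambda P)\Phi=c\Phi\}$ contains the occupation measure of a policy that uses $z$. So it has a vertex $\mu$ with $\mu_z>0$. By the choice of $c$, the support $B$ of $\mu$ indexes exactly $M$ independent rows.

Set $R=0$ on $B$ and $R=-1$ elsewhere. By complementary slackness, $0$ is the unique solution of the ordinary restricted LP with weight $c$. Inertness then says that all members of all cycles of period $L$ are non-negative.

**Step 2: interpolation on $B$.** Let $X$ be the set of states occurring in $B$, and let $w\in W$ be non-negative on $X$. For $0\le j<L$, put $\beta_j=\lambda^{L-j}(\max w)/(1-\eta)$. Define
$$V_0=t(w+\beta_0\mathbf 1),\qquad V_j=t\beta_j\mathbf 1\quad(0<j<L).$$
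These vectors satisfy (2) on $B$ for all $t>0$, and outside $B$ for small $t$. Hence $V_0\ge0$, that is,
$$\min w\ge-\frac{\eta}{1-\eta}\max w.$$
If $|w|\le1$ on $X$, we may apply this to $\mathbf 1+w$ and $\mathbf 1-w$. This gives
$$\|w\|_\infty\le\Lambda:=\frac1{1-2\eta}\le\frac43.$$

Restriction to $X$ is therefore injective on $W$, and $|X|=M$. Let $\Phi^X$ be the matrix with range $W$ whose rows on $X$ form the identity. All its rows have sum $1$ and $\ell_1$ norm at most $\Lambda$. By Step 1, every state belongs to such a set $X$.

**Step 3: comparing two sets.** This step is a finite-dimensional form of the Amir–Cambern argument for near-isometries (Amir 1965, Cambern 1967). Fix one such set $X_0$ and put $\Phi'=\Phi^{X_0}$. For any other such $X$, let $F$ consist of the rows of $\Phi'$ on $X$. Then $F^{-1}$ consists of the rows of $\Phi^X$ on $X_0$.

Since $(F^{-1}F)_{ii}=1$, every column of $F$ has an entry of modulus at least $1/\Lambda$. No row contains two such entries, because $2/\Lambda>\Lambda$. So each row $f$ contains exactly one, say $f_i$. It is positive, since the negative entries of $f$ have total modulus at most $(\Lambda-1)/2$. Therefore
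$$\|f-e_i\|_1\le|f_i-1|+\Lambda-f_i\le\Lambda+1-2/\Lambda\le7\eta.$$
Assign the state of this row to cell $i$. The states of $X_0$ go to distinct cells, so no cell is empty.

If the basis is inert at all periods, one partition occurs for arbitrarily large $L$. Its $M$ indicators then lie in $W$ and span it. ∎

## 4. Perimeter Patrol Problem

We keep only the motion from the patrol model of Park et al. A vehicle advances one node per step around a closed perimeter of $n\ge4$ nodes, and it collects $R(x)$ at node $x$. We use three basis functions, and we assume that the $n$ points $\Psi(x)\in\mathbb R^2$ are the distinct vertices of a convex polygon. This is an open condition on $\Psi$.

**Theorem 5.** *Let $c=e_x$ for a node $x$.*

*(a) For every such basis, $J_\infty(c)=V^*(x)$.*

*(b) If $\Psi(y)=(\cos\frac{2\pi y}n,\sin\frac{2\pi y}n)$, then $J_n(c)=V^*(x)$ for every $\lambda$ and $R$.*

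*(c) For almost every such basis, and every $R$ outside a subspace of dimension three, the least $L$ with*
$$J_L(c)-V^*(x)\le\tfrac12\big(J_1(c)-V^*(x)\big)$$
*is $\Theta(H^2)$.*

*Proof of Theorem 5.* Here $E=I$. A distribution whose mean feature is a vertex of the polygon is concentrated at that vertex. So the only moment path from $e_x$ is the true trajectory, and (14) gives (a).

In (b), $P\Phi=\Phi O$ for a matrix $O$ with $O^n=I$. For $L=n$, constraints (4) give $\nu_{n-1}P\Phi=\nu_0\Phi$, and then $\nu_0\Phi=c\Phi$. Again only the true trajectory is feasible.

For (c), almost every basis is regular by Lemmas 1 and 2. The uniform distribution is feasible for (5), is strictly positive, and has value $\rho^*$. If it is optimal, complementary slackness puts $R$ in the span of $\mathbf 1$ and the two columns of $(I-P)\Psi$. Outside that subspace we have $\rho_\Phi>\rho^*$, and Corollary 1 gives the lower bound on $L$.

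By Theorem 1 and (6), the error of $J_1(c)$ is at least $(\rho_\Phi-\rho^*)H-O(1)$. Part (a) and Theorem 3 now give the upper bound. ∎

Thus one lap of inequalities gives the exact value for the Fourier basis, at every horizon. After almost any fixed perturbation of that basis, however small, halving the error takes order $H^2$ inequalities.

## 5. Conclusions

We have found two scales for iterated Bellman inequalities with restricted intermediate functions. Under the hypotheses of Theorem 1, the bound stays exactly where it is until the period is of order $H$, and no fixed fraction of its error disappears before order $H^2$. For every basis, order $H^2$ suffices to come within any fixed multiple of $H$ of the limiting bound. The phenomenon found by Park et al. is therefore typical at short periods, and it characterizes aggregation when all periods are allowed.

The constants in our lower bounds depend on the instance and the basis, and structured bases can be exceptional, as Theorem 5(b) shows. That example exploits zeros of $\det Q_B$ on the unit circle. It would be useful to know whether such zeros can be designed into bases for larger controlled problems.

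## Appendix. Proofs of the Lemmas in Section 2.2

*Proof of Lemma 1.* Suppose that the rows of $E_B-P_B$ are independent, while $\mu(E_B-\omega P_B)=0$ for some $\mu\ne0$ and $|\omega|=1$. After shrinking $B$, we may assume that all entries of $\mu$ are non-zero.

If each state has one action, the triangle inequality gives $|\mu|E_B\le|\mu|P_B$. Both sides have the same total mass, so they are equal. This contradicts independence.

If the dynamics are deterministic, independence of the rows $e_x-e_y$ means that the arcs $x\to y$ of $B$ form a forest. Removing leaves one at a time shows that the rows $e_x-\omega e_y$ are independent, again a contradiction.

Now prescribe a support $\mathcal T_b$ for each row $P_b$, and let $x_b$ be the state of the pair $b$. Let $\mathcal K_b$ be the space of complex vectors supported on $\mathcal T_b$ with zero sum. For $\omega\ne0$, put
$$U(\omega)=\sum_{b\in B}\mathcal K_b+\operatorname{rowspace}(E_B-\omega P_B).$$
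This space depends on $P$ only through the supports. Its annihilator consists of the functions $f$ with $f(x_b)=\omega f(y)$ for all $b\in B$ and $y\in\mathcal T_b$.

Consider the graph on $\mathcal S$ formed by these arcs $x_b\to y$. On each connected component, the solutions $f$ form a space of dimension at most one. The dimension is exactly one when $\omega=1$.

If every component had a non-zero solution at our $\omega$, some solution $f$ would vanish nowhere. Then
$$(E_B-\omega P_B)\operatorname{diag}(f)=\operatorname{diag}(f(x_b))_{b\in B}\,(E_B-P_B),$$
and the two matrices $E_B-\omega P_B$ and $E_B-P_B$ would have equal rank. They do not, so
$$\dim U(\omega)\ge\dim U(1)+1\ge|B|+1. \tag{15}$$

Let $P_B$ range over the complex affine space $\prod_b(P_b^0+\mathcal K_b)$, where $P^0$ is any fixed choice of probabilities. Let $N$ be the dimension of this space. Consider the constructible set of triples $(\omega,\mu,P_B)$ for which $\omega\ne0$, $\dim U(\omega)\ge|B|+1$, all $\mu_b\ne0$, and $\mu(E_B-\omega P_B)=0$.

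For fixed $\omega$, change variables to $\mu$ and $q_b=\mu_b(P_b-P_b^0)\in\mathcal K_b$. The equation becomes
$$\mu(E_B-\omega P_B^0)-\omega\sum_bq_b=0.$$
The left side is a linear map from a space of dimension $|B|+N$ onto $U(\omega)$. Its kernel has dimension at most $N-1$. So the set of triples has dimension at most $N$.

Since $\mu$ can be rescaled, the projection of this set to $P_B$ has dimension at most $N-1$. It lies in a proper algebraic subset, whose real points have measure zero. By (15), these projections, over the finitely many sets $B$, contain every resonant choice. ∎

*Proof of Lemma 2.* Put $d=M-1$ and fix $B$. For a fixed real or complex space of row vectors of dimension at most $d$, the map $y\mapsto y\Psi$ is injective for almost every real $\Psi$. Indeed, failure requires a non-zero polynomial in $\Psi$ to vanish. This proves (R1).

For (R2), let $|\omega|=1$ and put
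$$Y(\omega)=\{\mu(E_B-\omega P_B):\ \mu\in\mathbb C^B,\ \mu\mathbf 1=0\}.$$
By non-resonance, $Y(\omega)$ has complex dimension $d$, and $Q_B(\omega)$ is singular exactly when $y\Psi=0$ for some non-zero $y\in Y(\omega)$. The preceding paragraph disposes of $\omega=\pm1$.

Suppose that $Y(\omega_0)=Y(\bar\omega_0)$ for some non-real $\omega_0$ on the circle. This space then contains $\mu E_B$ and $\mu P_B$ whenever $\mu\mathbf 1=0$. So it equals $Y(\omega)$ for every $\omega$ on the circle, and the first paragraph applies again.

Otherwise, for every non-real $\omega$, the real vectors in $Y(\omega)$ form a space of dimension at most $d-1$. The complex lines in the spaces $Y(\omega)$ are then of two kinds.

- Lines spanned by a real vector form, as $\omega$ varies, a family of real dimension at most $1+(d-2)=d-1$. For each of them, $y\Psi=0$ imposes $d$ independent real conditions on $\Psi$.
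- The other lines form a family of real dimension at most $1+2(d-1)=2d-1$. For these, the real and imaginary parts of $y$ are independent, so $y\Psi=0$ imposes $2d$ independent real conditions.

In both cases the exceptional $\Psi$ form a semialgebraic set of dimension less than $nd$, and so of measure zero. A union over the finitely many sets $B$ completes the proof. ∎
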